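# Beyond All-or-Nothing A/B Tests: A Sharp Factor of Two for Online Traffic Routing with Replay in Place of Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimentation platform receives candidate policies one at a time. For each, it must decide whether existing data suffice and, if not, which live impressions to buy. We compare it with a planner that knows all future candidates and all propensities, and that chooses the cheapest design on which model-free importance weighting meets given error targets. We construct a router that uses no propensities, buys no more expected traffic than this planner, and has mean squared error at most $2+\varepsilon$ times each target. It assumes that the mean reward lies in the absolutely convex hull of a known finite class $\mathcal F$, that arrived policies (including production) can be replayed and served selectively, and that candidates do not depend on observed rewards. Its replay count is polynomial in $\log|\mathcal F|$ and the other problem parameters, on any impression space. The factor 2 is optimal, even for online procedures that know every propensity. The planner is itself optimal among all model-free procedures, up to a constant factor in error.

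## 1 Introduction

Offline evaluation is useful because live traffic is scarce. Logs answer some questions about a new ranking policy, and an experiment must answer the rest. Malmir et al. (2026) study this division in multi-stage ad systems, where policies can be replayed but propensities are unavailable. Their rule accepts an offline selection when the cold-start mass is small and otherwise sends the candidate set to A/B testing. The rule is asymptotic and uses population density ratios. It does not say how much traffic a test needs or where that traffic should go.

These questions are coupled over time. Impressions bought for one candidate become logs for the next, so a good purchase depends on candidates that do not exist yet. Without propensities, the platform cannot even compute which parts of a candidate its data already cover. Natural rules fail: testing whole policies, or buying the cheapest traffic that settles the current candidate, can cost $\Omega(\sqrt T)$ times too much over $T$ candidates (Example 4.4).

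We show that, given replay and a reward class, these two handicaps together cost exactly a factor of two in mean squared error. The contributions are:

(1) **Online routing without propensities.** Under Assumption 3.1, one router handles any initial log and any fixed stream of value or contrast queries. At every time, its expected traffic is at most that of the best model-free weighting design in hindsight, and its mean squared error is within $2+\varepsilon$ of the target (Theorem 3.3).

(2) **A matching lower bound.** At equal traffic, no online procedure achieves a factor below 2 on all streams, even with exact propensities, adaptive sampling and nonlinear estimators (Theorem 4.1).

(3) **Justification of the benchmark and the model.** No model-free procedure improves on the benchmark by more than a constant factor in error (Proposition 4.2). With unrestricted rewards on a space too large for replay to explore, traffic cannot be shared between candidates (Proposition 4.3).

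## 2 Literature Review

Several works design data collection for policies that are given in advance. Tucker and Joachims (2023) augment an existing log to minimize variance, and Li et al. (2022) obtain instance-optimal policy identification. Jeunen (2026), Gupta and Maji (2026) and Wen (2026) exploit overlap between the arms of an experiment. Dragazis et al. (2026) use reward-free policy queries to evaluate a fixed set of policies under linear rewards. Shekhar and Howard (2026) certify offline screening and leave its iteration with online validation to future work. Restricting an experiment to the requests that matter is known in practice as triggering (Kohavi et al., 2020). To our knowledge, no earlier work gives a competitive guarantee for a stream of candidates, with or without propensities.

A second literature replaces propensities by weights that balance a reward class on a given sample (Donoho, 1994; Hirshberg and Wager, 2021; Chernozhukov et al., 2022; Gu et al., 2026). Our final weights are of this known type. Multicalibration gives related substitutes for density ratios (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Our problem is to choose the sample, irrevocably, before later targets are known.

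Our tools come from online algorithms. General online covering has logarithmic competitive ratio (Buchbinder and Naor, 2009). We avoid the logarithm with the square-root accumulator of AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010), whose analysis contains the same factor 2. We implement it without densities using approachability (Blackwell, 1956) with exponential weights. The lower bound combines the nested sets of Karp et al. (1990) with the van Trees inequality (Gill and Levit, 1995).

## 3 Approach

### 3.1 Problem Setup

Let $\mathcal Z$ be a measurable space of impressions. For a signed measure $\sigma$, write $\sigma[h]=\int h\,d\sigma$, write $h\cdot\sigma$ for the measure with density $h$, and let $\|\sigma\|=|\sigma|(\mathcal Z)$.

Serving $z$ returns an independent reward $y\in[-1,1]$ with mean $r(z)$. A click can be coded as $\pm1$. We identify a policy with its distribution over impressions. The production policy $P_0$ has supplied a log of $n\ge0$ independent impressions with rewards.

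At time $t=1,\dots,T$, a policy $P_t$ arrives with a tolerance $\Delta_t\ge\Delta$ and a query

$$
Q_t=\sum_{s=0}^t c_{ts}P_s,\qquad \sum_s|c_{ts}|\le2 .
$$

The coefficients are revealed, and $T$ and $\Delta\in(0,1]$ are known. The platform must estimate $V_t=Q_t[r]$ before time $t+1$. The choices $Q_t=P_t$ and $Q_t=P_t-P_s$ give values and contrasts. *Traffic* is the number of impressions served in addition to the log.

**Assumption 3.1.**

- **(A1)** The reward $r$ lies in the convex hull of $\mathcal F\cup-\mathcal F$, for a known finite class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$.
- **(A2)** The platform can replay any arrived policy, including $P_0$, to draw an independent impression without a reward. It may then choose to serve that impression.
- **(A3)** The stream is unknown to the platform but fixed in advance.

No overlap is assumed. On a finite space, $\mathcal F=\{\pm1\}^{\mathcal Z}$ allows every reward.

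A *design* $\nu$ is the expected counting measure of the available impressions. With independent draws, the estimator $\sum_i w(z_i)y_i$ of $Q[r]$ has variance at most $\nu[w^2]$. Its bias is at most $\|Q-w\cdot\nu\|$ for every $r$.

**Definition 3.2 (Hindsight benchmark).** A finite nonnegative measure $x$ is *feasible* if, with $\nu^\star=nP_0+x$, every query has a weight function $w_t^\star$ satisfying

$$
\nu^\star[(w_t^\star)^2]+2\,\|Q_t-w_t^\star\cdot\nu^\star\|^2\le\Delta_t^2 .
$$

Let $\mathrm{OPT}(\boldsymbol\Delta)$ be the infimum of $x(\mathcal Z)$ over feasible $x$. Let $\mathrm{OPT}_t$ be the same quantity for the first $t$ queries.

The planner may clip density ratios and leave some cold-start mass uncovered. Squared bias is counted twice here. Proposition 4.2 bounds the effect of this convention.

### 3.2 Square-Root Accumulation with Known Densities

This subsection is motivation only. Suppose densities are known and the planner is unbiased. While $\int q_t^2/\nu>2\Delta_t^2$, make the update

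$$
\nu\leftarrow\sqrt{\nu^2+\lambda q_t^2}
$$

with a small step $\lambda$. Each update raises $\int\nu^2/\nu^\star$ by at most $\lambda\Delta_t^2$. To first order, it raises $\int\nu$ by at least as much. Thus $\int\nu^2/\nu^\star\le\int\nu$, and Cauchy–Schwarz gives $\int\nu\le\int\nu^\star$.

To remove the densities, view the update as the best of a family of rotations:

$$
\sqrt{\nu^2+\lambda q^2}=\max_{g}\Big\{\sqrt{1-\lambda g^2}\,\nu+\lambda gq\Big\}.
$$

Every function $g$ preserves the bound on $\int\nu^2/\nu^\star$, and applying a rotation requires no density. However, a rotation with the wrong $g$ removes mass in some places, and served impressions cannot be taken back.

We therefore rotate a *virtual* design $A$, which may be signed. The real design $\nu$ only grows. We choose its increments so that no product of two reward functions distinguishes it from $A$.

### 3.3 Routing from Replay

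The router stores each measure as $\sigma=\sum_s a_s\cdot P_s$ with known functions $a_s$. Put $\|\sigma\|_*=\sum_s\sup|a_s|$ for the stored representation. A *batch* consists of $R$ fresh replays of each arrived policy. The estimate $\hat\sigma$ replaces each $P_s$ by its empirical distribution in the batch.

For $\varepsilon,\delta\in(0,1)$, set

$$
\begin{gathered}
\Lambda=\frac{5T}{\Delta^4},\qquad H=5\Lambda(T+1)(n+4\Lambda+1),\qquad \zeta=\frac{\varepsilon\Delta^2}{20},\qquad \eta=\frac{2\ln(2|\mathcal F|^2)}{\zeta},\\
\gamma=\frac{\zeta}{16H^2},\qquad m=\Big\lceil\frac{15}{\gamma^2}\Big\rceil,\qquad \lambda=\frac{\zeta}{16\eta H^3},\qquad \tau=\frac{\zeta}{128\eta mH^2},\\
J=\lfloor\Lambda/\lambda\rfloor,\qquad R=\Big\lceil\frac{2H^2}{\tau^2}\ln\frac{6(J+T)(|\mathcal F|^2+m)}{\delta}\Big\rceil .
\end{gathered}
$$

Let $\mathcal T$ be the list of the $2|\mathcal F|^2$ functions $\pm ff'$ with $f,f'\in\mathcal F$. Start from $A=\nu=nP_0$. At time $t$, put $Q=Q_t$ and $\Pi=P_0+\dots+P_t$, and repeat the following.

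1. **Fit.** Draw a batch. Over $w=\sum_f\alpha_f f$, maximize
$$2\hat Q[w]-\hat\nu[w^2]-\|\alpha\|_1^2 .$$
Let $w$ be a maximizer, $B=\|\alpha\|_1$, and $\hat L$ the maximum.

2. **Route.** If $\hat L\le(2+\varepsilon/2)\Delta_t^2$, output $\hat V_t=\sum_iw(z_i)y_i$, clipped to $[-2,2]$, and go to time $t+1$. The sum covers the log and all impressions served so far.

3. **Partition.** With the same batch, set $\hat p(\psi)\propto\exp(\eta(\hat A-\hat\nu)[\psi])$ for $\psi\in\mathcal T$, and let $\phi=\sum_\psi\hat p(\psi)\psi$. Round $w$ and $\phi$ toward zero to multiples of $\gamma$, obtaining $\bar w$ and $\bar\phi$. The *cells* are the level sets of $(\bar w,\bar\phi)$.

4. **Rotate.** Draw a second batch. For each cell $C$, let $g_C$ maximize
$$\hat G_C(u)=\big(\sqrt{1-\lambda u^2}-1\big)\hat A(C)+\lambda u\,\hat Q(C)$$
over $|u|\le B$. With $g=g_C$ on $C$, set $A\leftarrow\sqrt{1-\lambda g^2}\cdot A+\lambda g\cdot Q$.

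5. **Serve.** On each cell put $a=\hat G_C(g_C)/\hat\Pi(C)$, with $0/0=0$. Replay each arrived policy once more, and serve the resulting $z$ with probability $a(z)$. Set $\nu\leftarrow\nu+a\cdot\Pi$.

One execution of items 3–5 is a *step*. After $J$ steps in total, the router stops and answers all remaining queries with 0. A candidate that passes item 2 at once is evaluated entirely offline.

### 3.4 Traffic and Error Guarantee

**Theorem 3.3 (Online routing without propensities).** *Under Assumption 3.1, the following holds with probability at least $1-\delta$ over the batches. Conditionally on the batches, for every $t\le T$,*

$$
\mathbb E[\text{traffic up to time }t]\le\mathrm{OPT}_t,
\qquad
\mathbb E(\hat V_t-V_t)^2\le(2+\varepsilon)\Delta_t^2 .
$$

*The number of replays is polynomial in $T$, $n$, $1/\Delta$, $1/\varepsilon$, $\log|\mathcal F|$ and $\log(1/\delta)$.*

The proof is in Appendix A. Removing the conditioning adds at most $\delta H$ to the traffic and $16\delta$ to the mean squared error. The reward class affects the replay budget, but it appears in neither bound.

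**Remark 3.4 (Infinite classes and representations).** If $r$ is only within $\xi$ of the hull in sup norm, the bias grows by at most $2\xi(1+n+\mathrm{OPT})$. The theorem therefore extends to infinite classes through covers at an inverse-polynomial scale. Also, the router sees $z$ only through $(f(z))_{f\in\mathcal F}$. The benchmark may thus be computed in any representation that determines this vector.

**Corollary 3.5 (Finite-sample Top-1 regret).** *Under Assumption 3.1, let $L=\ln(2T/\delta')$ with $\delta'\in(0,1)$. With probability at least $1-\delta-\delta'$, we have $|\hat V_t-V_t|\le(4+3L)\Delta_t$ for all $t$. In particular, if $Q_t=P_t-P_0$ and $\Delta_t=\Delta$, the candidate with the largest estimate has regret at most $2(4+3L)\Delta$.*

The proof is in Appendix B.

## 4 Limits of Routing

In this section rewards take values $\pm1$. A *procedure* may choose impressions adaptively, randomize, stop at random times and use any estimator. Unless stated otherwise, it knows the distributions of the arrived policies and may serve any impression. It is *clairvoyant* if it knows the whole stream and may answer all queries at the end.

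**Theorem 4.1 (The factor 2 is optimal).** *For all $\kappa,\varepsilon>0$ there is an integer $M$ such that the following holds for all sufficiently small $\Delta$. Let $|\mathcal Z|=T=M$, $n=0$, $Q_t=P_t$ and $\Delta_t=\Delta$. Suppose an online procedure has mean squared error at most $\kappa\Delta^2$ on every query, for every stream and reward. Then for some stream and reward its expected traffic is at least $(2/\kappa-\varepsilon)\,\mathrm{OPT}$.*

Assumption 3.1 covers this setting with $\mathcal F=\{\pm1\}^{\mathcal Z}$. So the best factor at equal traffic is 2, whether or not propensities are available. The proof is in Appendix C.

**Proposition 4.2 (The benchmark is essentially optimal).** *Fix a stream. Suppose a clairvoyant procedure has mean squared error at most $\Delta_t^2$ on each query $t$, for every measurable $r:\mathcal Z\to[-1,1]$.*

*(i) Its expected traffic at $r=0$ is at least $\mathrm{OPT}(6\boldsymbol\Delta)$.*

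*(ii) If $\mathcal Z$ is finite and $\rho\in(0,1)$, its worst-case expected traffic is at least $\mathrm{OPT}(\boldsymbol\Delta/\sqrt{1-\rho^2})-\pi^2|\mathcal Z|/\rho^2$.*

By (i), the router with tolerances $6\boldsymbol\Delta$ and $\varepsilon=1/4$ uses no more traffic than the worst case of any such procedure, and has root mean squared error at most $9\Delta_t$. By (ii), on a finite space the loss in mean squared error is arbitrarily close to 2, up to additive traffic that does not depend on $\boldsymbol\Delta$. The proof is in Appendix D.

**Proposition 4.3 (A reward class is needed).** *Let $|\mathcal Z|=M$ be even, $n=0$, $Q_t=P_t$ and $\Delta_t=\Delta\le1/16$. Suppose a procedure accesses policies only through at most $\sqrt M/20$ replays and serves only replayed impressions. If its mean squared error is at most $\Delta^2$ for every stream and reward, then its expected traffic is at least $T/(30\Delta^2)$ when all policies are uniform and $r=0$. On that stream $\mathrm{OPT}\le1/\Delta^2$.*

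Since $\log|\{\pm1\}^{\mathcal Z}|$ is of order $M$, some polynomial dependence of replay on $\log|\mathcal F|$ is unavoidable. The proof is in Appendix E.

**Example 4.4 (Whole tests and greedy purchases).** Take $n=0$, $Q_t=P_t$, $\Delta_t=\Delta$ and $\mu=T^{-1/2}$. Let $P_0$ and $P_1$ be the point mass at $0$. For $t\ge2$, let $P_t$ put mass $1-\mu$ on $0$ and mass $\mu$ on its own impression $t$. The design $x(0)=2/\Delta^2$, $x(t)=2\mu^2/\Delta^2$ is feasible, so $\mathrm{OPT}\le4/\Delta^2$.

Suppose a procedure serves only unfiltered draws from the policies, with mean squared error $\kappa\Delta^2$ for all rewards. As $\Delta\to0$, Lemma C.1 with $g=\mathbf 1_{\{t\}}$ requires $(1-o(1))\mu^2/(\kappa\Delta^2)$ expected observations of $t$. A draw from $P_t$ shows $t$ with probability $\mu$, so the total traffic is of order at least $\sqrt T/(\kappa\Delta^2)$.

Now suppose a procedure buys the cheapest traffic that brings the variance $\int q_t^2/\nu$ down to $\kappa\Delta^2$. It buys $1/(\kappa\Delta^2)$ at $0$, and then $\mu/((2-\mu)\kappa\Delta^2)$ at each new impression. This is again of order $\sqrt T/(\kappa\Delta^2)$. A good router must buy extra traffic in regions that many candidates share, even when those regions are already covered.

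## 5 Conclusions

We treated the choice between offline evaluation and A/B testing as an online design problem. Given replay and a correct reward class, a platform can match the traffic of a planner that has foresight and propensities, at the price of a factor $2+\varepsilon$ in mean squared error. Logging propensities does not improve the factor. The construction rests on a virtual design that may be revised freely and a real design that follows it on all the tests that matter.

**Limitations.** The replay polynomial has high degree, and the router enumerates $\mathcal F$. We make no claim of practical efficiency and report no experiments. The benchmark is model-free, and a planner that also exploits $\mathcal F$ may need less traffic. The analysis excludes candidates tuned on earlier answers and interference between impressions. Cost is measured in served impressions, not in the number of tests launched.

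## Appendix A Proof of Theorem 3.3: Online Routing without Propensities

Write $dA$ and $d\nu$ for the changes in one step.

**Deterministic bounds.** The objective in item 1 is concave and tends to $-\infty$ as $\|\alpha\|_1\to\infty$. Its optimality conditions give

$$
|\hat Q[f]-\hat\nu[wf]|\le B\quad(f\in\mathcal F),\qquad \hat Q[w]-\hat\nu[w^2]=B^2 .
$$

Consequently

$$
\hat L=\hat\nu[w^2]+B^2=\hat Q[w]\le2B,\qquad\text{so}\qquad B\le2. \tag{1}
$$

There are therefore at most $m$ cells, and $\lambda g^2\le4\lambda\le1$.

Each step raises $\|A\|_*$ by at most $4\lambda$, and $\lambda J\le\Lambda$. Hence $\|A\|_*\le n+4\Lambda$. Since $1-\sqrt{1-v}\le v$ on $[0,1]$, we get $\|dA\|_*\le4\lambda(n+4\Lambda+1)$.

The number $\hat G_C(g_C)$ is the estimate of $dA(C)$ from the second batch, and it is at least $\hat G_C(0)=0$. Thus $0\le a\le\|dA\|_*$, and $\|d\nu\|_*\le(T+1)\|dA\|_*$. By the choice of $H$,

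$$
\|A\|_*,\ \|\nu\|_*,\ \|Q\|_*,\ \|\Pi\|_*,\ \Lambda\le H,
\qquad
a,\ \|dA\|_*,\ \|d\nu\|_*\le\lambda H\le1 . \tag{2}
$$

In particular, $a$ is a valid probability.

**Replay accuracy.** Let $\mathcal E$ be the event that two conditions hold:

- every first batch estimates all $Q[f]$, $\nu[ff']$ and $A[ff']$ within $\tau$;
- every second batch estimates all $Q(C)$, $A(C)$ and $\Pi(C)$ within $\tau$.

Given the earlier batches, each estimate is an average of $R$ independent terms bounded by $H$. There are at most $3(J+T)(|\mathcal F|^2+m)$ estimates. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta$. The total number of replays is at most $(J+T)(T+1)(2R+1)$, which is polynomial as claimed. We work on $\mathcal E$ from now on.

Let $G_C$ be $\hat G_C$ with the true masses in place of the estimates. For $|u|\le2$,

$$
|G_C(u)-\hat G_C(u)|\le6\lambda\tau. \tag{3}
$$

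We have $dA(C)=G_C(g_C)$ and $|d\nu(C)-\hat G_C(g_C)|\le\lambda H\tau$. Therefore

$$
\sum_C|dA(C)-d\nu(C)|\le7\lambda Hm\tau\le\lambda\zeta. \tag{4}
$$

**The real design follows the virtual design.** We claim that at all times

$$
|(A-\nu)[ff']|\le\zeta\qquad(f,f'\in\mathcal F). \tag{5}
$$

Define

$$
\Psi=\frac1\eta\ln\sum_{\psi\in\mathcal T}e^{\eta(A-\nu)[\psi]} .
$$

This dominates the left side of (5), and initially equals $\zeta/2$.

Consider one step. Let $D=dA-d\nu$, so $\|D\|\le2\lambda H$. Let $p(\psi)\propto e^{\eta(A-\nu)[\psi]}$ before the step. By Hoeffding's lemma, $\Psi$ increases by at most

$$
\sum_\psi p(\psi)D[\psi]+2\eta\lambda^2H^2 .
$$

The exponents defining $p$ and $\hat p$ differ by at most $2\eta\tau$. Hence $\|p-\hat p\|_1\le e^{4\eta\tau}-1\le8\eta\tau$, and the sum above is at most $D[\phi]+16\eta\lambda\tau H$.

The function $\bar\phi$ is constant on cells, bounded by 1, and within $\gamma$ of $\phi$. By (4), $D[\phi]\le2\lambda H\gamma+7\lambda Hm\tau$. The increase of $\Psi$ is thus at most

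$$
\lambda\big(2\eta\lambda H^2+16\eta\tau H+2\gamma H+7Hm\tau\big)\le\frac{\lambda\zeta}{2H},
$$

because each term in parentheses is at most $\zeta/(8H)$. Since $\lambda J\le H$, we always have $\Psi\le\zeta$. This proves (5).

**Each step gains mass.** If a step occurs at time $t$, then $\hat L/2>\Delta_t^2+5\zeta$. On $\mathcal E$,

$$
2Q[w]-\nu[w^2]\ge\hat L+B^2-8\tau .
$$

Expanding $w^2$ and using (5) gives $A[w^2]\le\nu[w^2]+4\zeta$. Hence

$$
Q[w]-\tfrac12A[w^2]\ge\Delta_t^2+\tfrac12B^2+3\zeta-4\tau. \tag{6}
$$

On each cell, $\bar w$ is a constant in $[-B,B]$, so it is a competitor for $g_C$. By (3),

$$
dA(\mathcal Z)\ge A\big[\sqrt{1-\lambda\bar w^2}-1\big]+\lambda Q[\bar w]-12\lambda m\tau .
$$

Now use $|\sqrt{1-v}-1+v/2|\le v^2/2$ on $[0,1]$, together with $|w-\bar w|\le\gamma$ and $|w^2-\bar w^2|\le4\gamma$. We obtain

$$
dA(\mathcal Z)\ge\lambda\Big(Q[w]-\tfrac12A[w^2]-2\gamma-2\gamma H-8\lambda H-12m\tau\Big).
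$$

Our constants satisfy $4\tau+2\gamma+2\gamma H+8\lambda H+12m\tau\le\zeta$. With (6), this yields

$$
dA(\mathcal Z)\ge\lambda\big(\Delta_t^2+\tfrac12B^2+2\zeta\big). \tag{7}
$$

**Comparison with the planner.** Fix $x$ feasible for the queries received so far, with $\nu^\star=nP_0+x$. Put

$$
v_t=\nu^\star[(w_t^\star)^2],\qquad b_t=\|Q_t-w_t^\star\cdot\nu^\star\|,\qquad\text{so that}\quad v_t+2b_t^2\le\Delta_t^2 .
$$

For the analysis only, we maintain a decomposition $A=h\cdot\nu^\star+E$. Initially $E=0$ and $h=d(nP_0)/d\nu^\star\in[0,1]$, so $\nu^\star[h^2]\le n$. A step at time $t$ makes the updates

$$
h'=\sqrt{1-\lambda g^2}\,h+\lambda g\,w_t^\star,
\qquad
E'=\sqrt{1-\lambda g^2}\cdot E+\lambda g\cdot(Q_t-w_t^\star\cdot\nu^\star).
$$

The vector $(\sqrt{1-\lambda g^2},\sqrt\lambda\,g)$ has unit length. Cauchy–Schwarz therefore gives $(h')^2\le h^2+\lambda(w_t^\star)^2$ pointwise. Also $\|E'\|\le\|E\|+\lambda Bb_t$.

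In the following sums, the index runs over the steps so far, each with its own $t$ and $B$. Using $2h\le1+h^2$ and $2Bb_t\le2b_t^2+B^2/2$,

$$
\begin{aligned}
2A(\mathcal Z)&\le\nu^\star(\mathcal Z)+\nu^\star[h^2]+2\|E\|\\
&\le2n+x(\mathcal Z)+\lambda\sum(v_t+2Bb_t)\\
&\le2n+x(\mathcal Z)+\lambda\sum\big(\Delta_t^2+\tfrac12B^2\big).
\end{aligned}
$$

Substitute $A(\mathcal Z)=n+\sum dA(\mathcal Z)$ on the left, and apply (7) on the right. This gives

$$
\sum\big(dA(\mathcal Z)+2\lambda\zeta\big)\le x(\mathcal Z). \tag{8}
$$

By (4), it follows that $\nu(\mathcal Z)-n\le x(\mathcal Z)$. Given the batches, the left side is the expected traffic. Taking the infimum over $x$ proves the traffic bound.

**The step limit is never reached.** The measure $x=(2/\Delta^2)\sum_{t,s}|c_{ts}|P_s$ has mass at most $4T/\Delta^2$. It is feasible, since $w_t^\star=dQ_t/d\nu^\star$ has zero bias and satisfies $|w_t^\star|\le\Delta^2/2$, which gives $v_t\le\Delta^2$. By (7) and (8), there are at most $4T/(\lambda\Delta^4)<J$ steps. Hence every query is answered in item 2.

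**Estimation error.** The functions $a$ and $w$ and the number of steps depend only on the batches and the fixed stream. Given the batches, the log entries and the draws in item 5 are independent. Before clipping, $\hat V_t$ therefore has mean $\nu[wr]$ and variance at most

$$
\nu[w^2]\le\hat\nu[w^2]+4\tau .
$$

By (A1) and the optimality conditions, its bias is at most

$$
\max_{f\in\mathcal F}|\nu[wf]-Q[f]|\le B+3\tau .
$$

By (1), variance plus squared bias is at most $\hat L+25\tau\le(2+\varepsilon)\Delta_t^2$. Clipping cannot increase the error, because $|V_t|\le2$. ∎

## Appendix B Proof of Corollary 3.5: Finite-Sample Top-1 Regret

Condition on batches in $\mathcal E$. By Appendix A, the standard deviation and the bias of the unclipped estimate are each at most $\sqrt3\Delta_t$. So is $B$, by (1). The centered summands are independent and bounded by $2B$. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,

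$$
|\hat V_t-V_t|\le\sqrt3\Delta_t\Big(1+\sqrt{2L}+\tfrac23L\Big)\le(4+3L)\Delta_t .
$$

Take a union bound over $t$. The regret of the estimated winner is at most twice the largest error. ∎

## Appendix C Proof of Theorem 4.1: The Factor 2 Is Optimal

We use the following sequential form of the van Trees inequality.

**Lemma C.1.** *Let $\mathcal Z$ be finite and $\rho\in(0,1)$. Draw the values $r(z)$ independently with density $p(u)=\rho^{-1}\cos^2(\pi u/2\rho)$ on $[-\rho,\rho]$. Suppose a procedure outputs $\hat V$ after a number of observations with finite mean. Let $\bar\nu(z)$ be its expected number of observations at $z$, including the log and averaging over $r$. Then for every signed measure $Q$ and every function $g$,*

$$
Q[g]^2\le\mathbb E(\hat V-Q[r])^2\Big(\frac{\bar\nu[g^2]}{1-\rho^2}+\frac{\pi^2}{\rho^2}\sum_zg(z)^2\Big).
$$

*Proof.* Given the history, the density of $r$ is proportional to $\prod_zp(r(z))\prod_i(1+y_ir(z_i))$. Its logarithmic derivative in direction $g$ is

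$$
S=\sum_zg(z)\frac{p'(r(z))}{p(r(z))}+\sum_i\frac{g(z_i)y_i}{1+y_ir(z_i)} .
$$

Since $p(\pm\rho)=0$, integration by parts gives $\mathbb E[(\hat V-Q[r])S]=Q[g]$.

The first sum has independent centered terms with variances $g(z)^2\pi^2/\rho^2$. Given $r$, the second sum is a stopped martingale with bounded increments of conditional variance $g(z_i)^2/(1-r(z_i)^2)$. By optional stopping, it has conditional mean zero, and its second moment is at most $\bar\nu[g^2]/(1-\rho^2)$. The two sums are thus uncorrelated, and Cauchy–Schwarz finishes the proof. ∎

**The stream.** Let $z_1,\dots,z_M$ be a uniformly random ordering of $\mathcal Z$, and put $S_k=\{z_1,\dots,z_k\}$. The candidates are uniform on $S_M,S_{M-1},\dots,S_1$, in that order. Take $P_0$ uniform. Draw $r$ independently from the prior of Lemma C.1.

**The planner.** Put $x(z_i)=1/((2i-1)\Delta^2)$. For the candidate on $S_k$, unbiased weights have variance term

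$$
\frac{\Delta^2}{k^2}\sum_{i\le k}(2i-1)=\Delta^2 .
$$

Hence $\mathrm{OPT}\le\Delta^{-2}\big(1+\tfrac12\ln(2M)\big)$ for every ordering.

**The online procedure.** We may assume that its expected traffic is finite. Condition on $S_M,\dots,S_k$, and apply Lemma C.1 with $g=\mathbf 1_{S_k}$ when the candidate on $S_k$ is answered. The expected number of observations in $S_k$ by then is at least

$$
N=(1-\rho^2)\Big(\frac1{\kappa\Delta^2}-\frac{\pi^2M}{\rho^2}\Big).
$$

Given everything observed so far, $z_k$ is uniform on $S_k$. So $z_k$ receives at least $N/k$ observations in expectation. Summing over $k$, the average traffic is at least $N\ln M$, and some stream and reward attain this value.

Choose $\rho$ small, then $M$ large, then $\Delta$ small. The ratio of $N\ln M$ to the bound on $\mathrm{OPT}$ then exceeds $2/\kappa-\varepsilon$. ∎

## Appendix D Proof of Proposition 4.2: The Benchmark Is Essentially Optimal

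Assume that the expected traffic in question is finite.

**Part (i).** Let $x$ be the expected counting measure of the served impressions at $r=0$, and let $\nu=nP_0+x$. Fix a query $Q=Q_t\ne0$, and identify $\nu$ and $Q$ with densities $\nu$ and $q$ under a common dominating measure.

For $B>0$, let $w=\operatorname{sign}(q)\min\{|q|/\nu,B\}$, with $w=0$ where $q=0$. Put

$$
b=\|Q-w\cdot\nu\|=\int(|q|-B\nu)_+ .
$$

By continuity we can choose $B$ with $B=2b$. Then

$$
\mathcal R:=\nu[w^2]+2b^2=\nu[w^2]+Bb=Q[w],\qquad \mathcal R\ge B^2/2 .
$$

The reward $r_1=w/\sqrt{8\mathcal R}$ is bounded by $1/2$ and has value $Q[r_1]=\sqrt{\mathcal R/8}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history under rewards $0$ and $r_1$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\nu\big[-\tfrac12\ln(1-r_1^2)\big]\le\tfrac23\nu[r_1^2]\le\tfrac1{12}.
$$

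By Jensen's inequality, $\int\sqrt{d\mathbb P_0\,d\mathbb P_1}\ge e^{-1/24}$. Integrate the inequality $Q[r_1]\le|\hat V_t|+|\hat V_t-Q[r_1]|$ against $\sqrt{d\mathbb P_0\,d\mathbb P_1}$, and apply Cauchy–Schwarz to each term. This yields

$$
e^{-1/24}\sqrt{\mathcal R/8}\le2\Delta_t .
$$

Hence $\mathcal R\le32e^{1/12}\Delta_t^2\le36\Delta_t^2$, and $x$ is feasible for $6\boldsymbol\Delta$.

**Part (ii).** Use the prior of Lemma C.1. Let $x$ be the expected counting measure of the served impressions, with $\pi^2/\rho^2$ added at every point. Put $\nu=nP_0+x$. The lemma gives

$$
Q_t[g]^2\le\Delta_t^2\,\nu[g^2]/(1-\rho^2)\qquad\text{for all }g .
$$

For $g=dQ_t/d\nu$ we have $Q_t[g]=\nu[g^2]$, so $\nu[g^2]\le\Delta_t^2/(1-\rho^2)$. These weights have zero bias. Thus $x$ is feasible for $\boldsymbol\Delta/\sqrt{1-\rho^2}$. Its mass is at most the worst-case expected traffic plus $\pi^2|\mathcal Z|/\rho^2$. ∎

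## Appendix E Proof of Proposition 4.3: A Reward Class Is Needed

Call the instance with uniform policies and $r=0$ the null. Fix $t$. For the alternative, draw a uniformly random half $S$ of $\mathcal Z$. Let $P_t$ be uniform on $S$, let all other policies be uniform on its complement, and put $r=8\Delta\mathbf 1_S$.

Define two ideal experiments, in which every replay returns a uniformly random impression not seen before. In the ideal null, all rewards have mean 0. In the ideal alternative, impressions replayed from $P_t$ have mean reward $8\Delta$, and the others have mean 0.

In either real experiment, some replay repeats an earlier impression with probability at most $1/400$. By symmetry, a replay that does not repeat is uniform among the unseen impressions. Each real experiment is therefore within total variation $1/400$ of its ideal version.

By Chebyshev's inequality, the test $\hat V_t\ge4\Delta$ errs with probability at most $1/16$ in each real experiment. The ideal experiments are thus at total variation distance at least $0.87$. By Pinsker's inequality, their relative entropy is at least $1.5$.

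Let $N_t$ count the served impressions that were replayed from $P_t$. The chain rule bounds the same relative entropy by $\frac23(8\Delta)^2\,\mathbb E N_t$, with the expectation taken in the ideal null. Hence $\mathbb EN_t\ge0.035/\Delta^2$ there, for every $t$.

Finally, generate the real null by drawing all $\lfloor\sqrt M/20\rfloor$ possible replays in advance. Conditioning on their being distinct, an event of probability at least $399/400$, gives the ideal null. Summing over $t$ shows that the real expected traffic is at least $T/(30\Delta^2)$. The uniform design of mass $1/\Delta^2$ is feasible for this stream. ∎
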